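# Knowing the Age of Information Can Triple It: The Worst-Case Effect of Feedback on Max-Weight Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a base station (BS) that polls renewal sources and forwards their packets over delayed and unreliable links. The Max-Weight Policy of Zhao and Kadota schedules according to the conditional means of the Age of Information (AoI) at the destinations and of the system times at the sources. It can run with or without feedback from the destinations, and the two versions were nearly indistinguishable in their simulations. We ask how far apart they can be, and whether the better-informed version can be the worse one.

We show that feedback can multiply the AoI of this policy by a factor arbitrarily close to 3, and never by more. For any fixed finite transmission and feedback delays, we construct a sequence of networks in which, under every tie-breaking rule, Max-Weight without feedback is asymptotically optimal, while Max-Weight with feedback is asymptotically no better than the Optimal Randomized Policy. The worst-case optimality ratio of Max-Weight with feedback is therefore exactly 3. If sources may start at known staggered times and ties go to the oldest source, the two versions can also exchange roles, again with the sharp factor 3.

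## I. Introduction

The Age of Information (AoI) at a destination is the time since the freshest packet it holds was generated. A scheduler that is far from the destinations learns the AoI late or never, and it may not know when the sources generate packets. Zhao and Kadota [1] proposed to run Max-Weight on minimum mean square error (MMSE) estimates of the unknown quantities. They proved that this policy is at least as good as the Optimal Randomized Policy, whatever the feedback delay. In their simulations, the version with feedback (MW-E) and the version with no feedback (MW-EnF) perform almost identically.

In this paper, we ask whether that agreement has a worst-case counterpart. Feedback cannot increase the mean square error of the estimates, and it cannot hurt an optimal scheduler. Can it hurt Max-Weight, and by how much?

**Challenge.** The drift argument of [1] gives the same upper bound for both versions, so it cannot separate them. A separation requires following two closed-loop systems on one network. In each, the estimates determine which sources are polled, and the polls determine what the BS learns.

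**Main Contributions.** We study the policy of [1], with its prescribed weights and exact conditional means.

- We prove that, for any fixed finite delays, the supremum over networks of the AoI of MW-E divided by the AoI of MW-EnF is exactly 3 (Theorem 5). The construction lies within the model of [1] and works for every tie-breaking rule. It uses one transmission per slot, many nearly periodic sources, and a single link whose loss probability tends to zero.
- We deduce that the worst-case optimality ratio of MW-E is exactly 3. This holds even with zero delays, when the BS knows the AoI perfectly. The comparison with the Optimal Randomized Policy in [1] is thus asymptotically tight.
- We prove that the reverse ratio, and the worst-case optimality ratio of MW-EnF, also equal 3 if known staggered starting times are allowed and ties go to the oldest source (Theorem 10).

The mechanism behind Theorem 5 is as follows. Most sources have period about $L$, and the channel has one spare slot per period. Without feedback, the spare slot suffices to collect packets soon after they are generated. With feedback, the BS retransmits the few packets that are lost, which overloads the channel slightly. The estimated benefit of polling a source grows slightly as the source waits, so Max-Weight serves the backlog in order of arrival. The waiting time rises to almost a full period and stays there. A typical AoI then sweeps from $L$ to $2L$, instead of from $0$ to $L$.

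**Related Work.** For Bernoulli traffic and perfect knowledge, Kadota and Modiano [2] proved an optimality ratio of 4 for Max-Weight and randomized scheduling. Saurav [3] obtained 3 for a randomized policy with Poisson traffic. The ratio proved in [1] for renewal traffic is 2 plus a weighted average of $\mathbb E[X_i^2]/\mathbb E[X_i]^2$, where $X_i$ is the inter-generation period. It equals 3 for periodic traffic and is unbounded in general. These results are all upper bounds on the ratio.

Estimate-based policies for hidden system times or imperfect feedback appear in [4]–[6], and a simplified estimator for 5G in [7]. The benefit of feedback to optimized policies is studied in [6], [8], [9]. In a job-assignment model, Liyanaarachchi and Ulukus [10] observed that more frequent sampling can reduce freshness. We know of no earlier proof that feedback increases the AoI of Max-Weight, and of no matching lower bound on its optimality ratio in this model.

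Sec. II gives the model and Sec. III the upper bound. Sec. IV develops the tools for our constructions. Secs. V and VI prove the two separations, and Sec. VII concludes.

## II. Network Model

We use the model of [1]. There are $N$ independent sources, and time is slotted. Source $i$ generates a packet in slot 1 and further packets after i.i.d. bounded gaps $X_i\ge1$. It stores only its latest packet, which is available from the slot of its generation and may be sent repeatedly. Let $\tau_i^S(t)$ be the timestamp of that packet, and let $z_i(t)=t-\tau_i^S(t)$ be its system time.

The BS polls $K\le N$ sources per slot, and $u_i(t)=1$ indicates a poll of source $i$. The polled packet reaches the BS with probability $p_i^S$. If it does, it reaches the destination $\theta_i$ slots later with probability $p_i^D$. Channel outcomes are independent and are not known in advance. Put $p_i=p_i^Sp_i^D>0$.

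### A. Age of Information and Lag

Let $\tau_i(t)$ be the timestamp of the freshest packet that is polled before slot $t$ and survives both hops, with $\tau_i(1)=0$. Define
$$g_i(t)=t-\tau_i(t),\qquad d_i(t)=g_i(t)-z_i(t)\ge 0 .$$
The AoI is $h_i(t+\theta_i)=g_i(t)+\theta_i$. We call $d_i(t)$ the *lag*. A successful poll gives $g_i(t+1)=g_i(t)+1-d_i(t)$, and otherwise $g_i(t+1)=g_i(t)+1$.

The *long-run average* of a sequence is the limit superior of its Cesàro means. Given priorities $\alpha_i>0$, the Expected Weighted Sum AoI $J^\pi$ of a policy $\pi$ is the long-run average of $\frac1N\sum_i\alpha_i\mathbb E[h_i(t)]$. Let $J^*$ be its infimum over all non-anticipative policies, including those that see the entire network state.

### B. Observation and Policies

The observation $\mathbb O(t)$ at the start of slot $t$ contains:

- the past decisions and first-hop outcomes;
- for each packet received by the BS, a flag saying whether it is a *repeat* of one received earlier;
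- the values $h_i(s)$ for $s\le t-\omega_i$, where $\omega_i$ is the feedback delay;
- an independent random seed, which may be used to break ties.

The feedback reveals $\tau_i(s)$ for $s\le t-\theta_i-\omega_i$. Fixing the value of $\mathbb O(t)$ fixes all past polling times, and the remaining constraints concern one source each. Hence the sources are conditionally independent given $\mathbb O(t)$.

The Optimal Randomized Policy $R$ polls source $i$ with a fixed probability $\mu_i$, where $\mu$ attains
$$\Psi=\min\Big\{\frac1N\sum_i\frac{\alpha_i}{p_i\mu_i}\ :\ \sum_i\mu_i=K,\ 0<\mu_i\le1\Big\}.$$
The Max-Weight Policy polls the $K$ sources with the largest values of $\beta_ip_i\hat d_i(t)$, where $\beta_i=\alpha_i/(p_i\mu_i)$ and
$$\hat d_i(t)=\mathbb E[d_i(t)\mid\mathbb O(t)]=\hat h_i(t+\theta_i)-\hat z_i(t)-\theta_i .$$
We write $J^{E}$ for its cost when the $\omega_i$ are finite (MW-E), and $J^{EnF}$ when all $\omega_i=\infty$ (MW-EnF). We write $J^{MW}$ in statements that cover both.

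## III. A Universal Performance Guarantee

The following bound combines the drift argument of [1], [2] with the lower-bound technique of [11]. Let $\Theta=\frac1N\sum_i\alpha_i\theta_i$, and let $Z$ be the limiting time average of $\frac1N\sum_i\alpha_i\mathbb E[z_i(t)]$. Neither depends on the policy.

**Proposition 1.** *For every network, all feedback delays and every tie-breaking rule,*
$$\Theta+\max\{Z,\Psi/2\}\le J^*\le J^{MW}\le J^R=\Theta+Z+\Psi\le 3J^* .$$

*Proof.* Since $g_i\ge z_i$, we have $J^*\ge\Theta+Z$. If source $i$ has $M_i$ successful polls in $T$ slots, then $\sum_{t\le T}g_i(t)\ge T^2/(2(M_i+1))$ by Cauchy–Schwarz. Also $\mathbb E[M_i]=Tp_i\nu_i$, where the polling frequencies satisfy $\nu_i\le1$ and $\sum_i\nu_i\le K$. Jensen's inequality and $T\to\infty$ give $J^*\ge\Theta+\Psi/2$.

Under Max-Weight,
$$\mathbb E[g_i(t+1)-g_i(t)\mid\mathbb O(t)]=1-p_iu_i(t)\hat d_i(t).$$
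Multiply by $\beta_i$, sum over $i$ and telescope. The long-run average of $\mathbb E\sum_i\beta_ip_iu_i\hat d_i$ is then at most $\sum_i\beta_i=N\Psi$. By the choice of $u$,
$$\sum_i\beta_ip_iu_i\hat d_i\ge\sum_i\beta_ip_i\mu_i\hat d_i=\sum_i\alpha_i\hat d_i .$$
Thus $J^{MW}\le\Theta+Z+\Psi$. Under $R$, the drift is $1-p_i\mu_i\mathbb E[d_i]$ and $\mathbb E[g_i]$ is bounded, which gives equality. ∎

In particular, both $J^E/J^{EnF}$ and its reciprocal are at most 3.

For $K=1$, put $S=\sum_i\sqrt{\alpha_i/p_i}$. Then $\mu_i=\sqrt{\alpha_i/p_i}/S$ and $\Psi=S^2/N$. Max-Weight polls a source of largest *weight* $w_i(t)=\sqrt{\alpha_ip_i}\,\hat d_i(t)$, and the proof above shows that
$$\text{the long-run average of }\ \mathbb E\big[\max_iw_i(t)\big]\ \text{ is at most }S. \tag{1}$$

## IV. Networks with Nearly Periodic Sources

Fix integers $\theta,\omega\ge0$ and put $D=\theta+\omega$. For a large integer $k$, let
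$$m=k^2,\qquad \ell=k^4,\qquad L=m\ell=k^6,\qquad \Delta=k^3\ln k .$$
Asymptotic notation refers to $k\to\infty$, with constants that depend only on $D$. Long-run averages are taken with $k$ fixed.

Both constructions have $K=1$ and, for all sources, $p_i^S=1$ and $\theta_i=\theta$. Under MW-E, all $\omega_i=\omega$. There are two kinds of sources.

- The *ordinary* sources $1,\dots,n$ have $\alpha_i=p_i^D=1$, where $L-O(m)\le n<L$. Their gaps lie in $[L,3L]$ and equal $L$ with probability $1-o(1)$.
- Source 0 has period $\ell$, reliability $p_0^D=1-q$ with $q\le1/2$, and priority $\alpha_0=(\kappa m)^2/(1-q)$ for a constant $\kappa$.

Thus $w_i=\hat d_i$ for ordinary sources, and $w_0=\kappa m\hat d_0$. A lag of one period gives source 0 the weight $\kappa L$.

An ordinary source has mean system time $(\mathbb E[X^2]/\mathbb E[X]-1)/2=(\tfrac12+o(1))L$. Also $S$ and $\Psi$ are $(1+o(1))L$. By (1), the long-run average of $\mathbb E[d_0]$ is $O(\ell)$, so source 0 contributes only $O(m)$ to $J^{MW}$. Writing $\bar d$ for the long-run average of $\frac1n\sum_{i\ge1}\mathbb E[d_i(t)]$, we obtain
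$$J^{MW}=\tfrac12L+\bar d+o(L),\qquad J^R=\tfrac32L+o(L),\qquad J^*\ge\tfrac12L-o(L). \tag{2}$$

### A. A Bound on the Ages

**Lemma 2.** *Suppose that, in the $2L$ slots before $t$, source 0 is polled with weight at least $3L$ at most $L$ times. Then every ordinary source was polled in the last $8L$ slots, with slot 0 counted as a poll, and has $g_i(t),w_i(t)<11L$.*

*Proof.* Let $\sigma_i(u)$ be the number of slots since the last poll of $i$. System times are below $3L$, so $g_i<\sigma_i+3L$ and $|d_i-\sigma_i|<3L$ surely. Since $\sigma_i$ is observed, $|w_i-\sigma_i|<3L$ as well.

Suppose that $\sigma_i(t)>8L$. Throughout $[t-2L,t)$ we then have $w_i>3L$. Once another ordinary source $j$ has been polled in this interval, $\sigma_i>\sigma_j+6L$, so $w_i>w_j$ and $j$ is not polled there again. Ordinary sources therefore take fewer than $L$ of these slots. Source 0 takes the rest, with weight above $3L$, a contradiction. ∎

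### B. Spread Phases

Suppose that ordinary source $i$ generates exactly in the slots congruent to $\phi_i$ modulo $L$. Let $A(s,s')$ be the number of ordinary packets generated in $(s,s']$. The function $a(s)=A(0,s)-ns/L$ has period $L$. Put $r=k^2\ln k$. We call the phases *spread* if the following two conditions hold.

**(a)** $\max a-\min a\le\Delta$.

**(b)** Take any $L$ consecutive slots, and let $s_i$ be the generation time of source $i$ in them. If a set $H$ of sources satisfies $a(s_j)\ge a(s_i)-r$ for all $i,j\in H$ with $s_i\le s_j$, then $|H|\le3k^{47/8}$.

Note that $3k^{47/8}=o(L)$. Condition (b) is a coarse version of the fact that random walks have only short increasing subsequences [12]. We prove the form that we need.

**Lemma 3.** *Independent uniform phases are spread with probability $1-o(1)$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $\mathbb P(\max|a|>x)\le2e^{-2x^2/n}$. Taking $x=\Delta/2$ shows that (a) holds with probability $1-o(1)$.

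Call an ordered pair $(i,j)$ *close* if $u=(\phi_j-\phi_i)\bmod L$ is below $k^5$ and $|a(\phi_j)-a(\phi_i)|\le2r$. We allow $i=j$. Given $\phi_i,\phi_j$ with $1\le u<k^5$, the difference $a(\phi_j)-a(\phi_i)$ is a shifted $\mathrm{Bin}(n-2,u/L)$ variable. Its point probabilities are $O(u^{-1/2})$. The expected number of close pairs is therefore
$$O\Big(L\Big(1+\sum_{1\le u<k^5}r\,u^{-1/2}\Big)\Big)=O(k^{21/2}\ln k).$$
By Markov's inequality, there are at most $k^{43/4}$ close pairs with probability $1-o(1)$.

Assume both events, and let $H$ be as in (b), for an interval starting at $s_0$. For $i\in H$, put $Y_i=\max\{a(s_j):j\in H,\ s_j\le s_i\}$, so that $Y_i-r\le a(s_i)\le Y_i$. Give $i$ the label
$$\big(\lfloor(s_i-s_0)/k^5\rfloor,\ \lfloor Y_i/r\rfloor\big).$$
Both coordinates are nondecreasing in $s_i$, and each takes at most $k+2$ values. Hence at most $3k$ labels occur. Two sources with the same label form a close pair in at least one order. Cauchy–Schwarz gives $|H|^2/(3k)\le2k^{43/4}$, which implies (b). ∎

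### C. Persistence of the Backlog

A source is *backlogged* when $d_i>0$. Let $B(s)$ be the number of backlogged ordinary sources in slot $s$. A poll of such a source is *useful*. An *overwrite* occurs in slot $s$ when an ordinary source generates in slot $s$, having been backlogged and not polled in slot $s-1$.

Let $U(s,s')$ count the useful polls in $[s,s')$, and let $V(s,s')$ count the overwrites in $(s,s']$. Then
$$B(s')=B(s)+A(s,s')-U(s,s')-V(s,s'). \tag{3}$$
An overloaded system must overwrite some packets. The next lemma rules out large bursts of overwrites, which would clear the backlog.

**Lemma 4.** *Suppose that on $[t-L^2-L,t]$ the ordinary sources generate periodically with spread phases, and that the following hold there.*

- *(C1) Any $L$ consecutive slots contain at most $n-1$ useful polls.*
- *(C2) Any $L$ consecutive slots contain $O(m)$ slots in which $B>0$ and the poll is not useful.*
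- *(C3) If an overwrite occurs in slot $s+L$, then $B(s)\ge L-O(m)$.*

*Then $B(t)\ge L-o(L)$.*

*Proof.* Consider overwrites in slots $s+L\le s'+L$ with $s'-s<L$. By (C3), both $B(s)$ and $B(s')$ lie in $[L-O(m),L]$. Since $B$ falls by at most one per slot, it is positive in all but $O(m)$ slots of $[s,s')$. By (C2), $U(s,s')\ge s'-s-O(m)$. Equation (3) gives
$$-O(m)\le B(s')-B(s)\le A(s,s')-(s'-s)+O(m)\le a(s')-a(s)+O(m).$$
As $m=o(r)$, condition (b) applies to the sources that overwrite in a block of $L$ slots. Each source generates once per block, so the block contains $o(L)$ overwrites.

By (C1) and (3), $B$ grows by at least one over every block of $L$ slots without an overwrite. Since $0\le B\le n<L$, an overwrite occurs in $(t-L^2,t]$. Let $s+L$ be the slot of the last one. Then $B(s)\ge L-O(m)$ and $V(s,t)=V(s,s+L)=o(L)$.

Split $[s,t)$ into blocks of length $L$ and a shorter remainder. Each full block has $A-U>0$. By (a), the remainder has $A-U\ge-\Delta-O(m)$. Now apply (3) from $s$ to $t$. ∎

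## V. Feedback Can Triple the AoI

Let $\mathcal N_k$ be the network of Sec. IV with
$$n=L-m-1,\qquad q=1/k,\qquad \kappa=12,\qquad \eta=L^{-3}.$$
An ordinary gap equals $L$ with probability $1-\eta$. Otherwise it is *late*, and uniform on $\{L+1,\dots,3L\}$. Polling every packet once takes about $n+m=L-1$ slots per period. Retrying the losses of source 0 takes about $qm=k$ more.

**Theorem 5.** *Fix finite delays $\theta$ and $\omega$. In $\mathcal N_k$, under every tie-breaking rule,*
$$J^{EnF}\sim J^*\sim\tfrac12L\qquad\text{and}\qquad J^{E}\sim J^R\sim\tfrac32L\qquad(k\to\infty).$$
*Consequently, over all networks with these delays,*
$$\sup\frac{J^E}{J^{EnF}}=\sup\frac{J^E}{J^*}=3 .$$

By Proposition 1 and (2), it suffices to show that $\bar d=o(L)$ without feedback and $\bar d\ge L-o(L)$ with feedback. These are Propositions 7 and 8.

Put $I(t)=[t-2L^2,t]$. Call $t$ *typical* if there are spread phases such that $z_i(s)=(s-\phi_i)\bmod L$ for all $s\in I(t)$ and all ordinary $i$. This event does not depend on the policy.

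**Lemma 6.** $\liminf_{t\to\infty}\mathbb P(t\text{ is typical})\ge1-o(1)$.

*Proof.* The gap distribution is aperiodic, so the law of $(z_i(s))_{s\in I(t)}$ approaches the stationary law. The latter gives each of the $L$ periodic patterns probability at least
$$(1-\eta)^{2L+1}/\mathbb E[X]=(1-O(L\eta))/L .$$
Each phase vector thus has probability at least $(1-O(L^2\eta))L^{-n}$. Since $L^2\eta\to0$, Lemma 3 applies. ∎

### A. Max-Weight without Feedback

We do not compute the posterior of the phases. We use instead the standard principle from sequential prediction that a process of low entropy is rarely mispredicted [14].

**Proposition 7.** *In $\mathcal N_k$, MW-EnF has $\bar d=o(L)$.*

*Proof.* **Step 1: bounds that hold surely.** We claim that ordinary sources always have $g_i,w_i<11L$, and that source 0 is polled in every slot in which it generates. In slot 1, $w_0=12m$ and all other weights are 1, so the claim holds.

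Assume the claim before slot $t$. Without feedback, $\hat d_0$ is multiplied by $q$ at each poll and rises by $\ell$ at each generation after the first. Outside generation slots, therefore,
$$w_0\le12L(q+q^2+\cdots)\le24qL<3L. \tag{4}$$
Lemma 2 gives the first part of the claim at $t$. If source 0 generates at $t$, then $w_0\ge12L$ and it is polled. This completes the induction.

**Step 2: repeats are rarely unexpected.** Let $y(s)$ be the flag received in slot $s$, and let $\pi(s)$ be the probability, given $\mathbb O(s)$, that it does not indicate a repeat. A *surprise* is a repeat with $\pi(s)>q$. The binary entropy in nats is at least $\pi(1-\pi)$, so
$$\mathbb P(\text{surprise at }s)\le q^{-1}\,\mathbb E[\pi(s)(1-\pi(s))]\le q^{-1}\mathsf H\big(y(s)\mid\mathbb O(s)\big).$$
Given the seed, $\mathbb O(s)$ is determined by the earlier flags. The first $T$ flags are in turn determined by the first $\lceil T/L\rceil$ gaps of the ordinary sources. The chain rule yields
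$$\sum_{s\le T}\mathbb P(\text{surprise at }s)\le q^{-1}n\lceil T/L\rceil\,\mathsf H(X),\qquad \mathsf H(X)=O(\eta\ln L).$$
The long-run average probability that $I(t)$ contains a surprise is therefore $O(L^2k\eta\ln L)=o(1)$.

**Step 3: other repeats certify a small backlog.** At a repeat that is not a surprise, the polled source has weight at most $24qL$. For source 0 this is (4). For an ordinary source it follows from $w_i\le11L\pi(s)$. Since Max-Weight polls a largest weight, all weights are then at most $24qL$.

After slot $8L$, every ordinary source has been polled, so a positive lag is at least $L$. Whenever all weights are at most $24qL$, each ordinary source is thus backlogged with conditional probability at most $24q$. Conditional independence and Hoeffding's inequality give
$$\mathbb P\big(\max_iw_i(s)\le24qL,\ B(s)>25qn\big)\le e^{-2q^2n}.$$
Take a union bound over $I(t)$ and combine it with Step 2 and Lemma 6. Outside an event of long-run average probability $o(1)$, the slot $t$ is typical and $B\le25qn$ at every repeat in $I(t)$.

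**Step 4: the backlog stays small.** Consider such a $t$. If $[s,t)\subset I(t)$ contains no repeat, all its polls are useful except for at most $(t-s)/\ell+1$ polls of source 0. Since $1-1/\ell=(n+1)/L$, (3) and (a) give
$$B(t)\le B(s)+\Delta+1-(t-s)/L. \tag{5}$$
For $s=t-2L^2$ the right side is negative, so $[t-2L^2,t)$ contains a repeat.

Apply (5) from the slot after the last repeat. By (a), at most $\Delta+1$ packets are generated in that slot. Hence $B(t)\le25qn+2\Delta+2=o(L)$. Finally, $\sum_{i\ge1}d_i(t)\le11L\,B(t)$ surely, so $\bar d=o(L)$. ∎

### B. Max-Weight with Feedback

**Proposition 8.** *In $\mathcal N_k$, MW-E has $\bar d\ge L-o(L)$.*

*Proof.* An *attempt* is a poll of source 0 while it is backlogged. Successive attempts fail independently with probability $q$. Let $\mathcal E$ be the event that, for every $s\in I(t)$, the attempts from slot $s$ onward satisfy both of the following:

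- the first $m-1$ include at least three failures;
- the first $4m$ include at most $m$ failures.

For each $s$, these requirements fail with probability $e^{-\Omega(k)}$. Hence $\mathbb P(\mathcal E)=1-o(1)$ uniformly in $t$. Fix a large $t$ and a sample path on which $t$ is typical and $\mathcal E$ holds. We verify the hypotheses of Lemma 4.

**Step 1: source 0 overloads the channel.** A block of $L$ slots in $I(t)$ meets at most $m+1$ periods of source 0, and each period has at most one successful attempt. On $\mathcal E$, the block therefore contains fewer than $4m$ attempts. The weight $w_0$ is zero from $D+1$ slots after a success until the next generation. So the block contains at most
$$4m+D(m+1)=O(m) \tag{6}$$
polls of source 0 with positive weight. By Lemma 2, ordinary sources have $g_i,w_i<11L$ on $I(t)$ after its first $2L$ slots.

From then on, suppose that source 0 is backlogged and was not polled in the last $D$ slots. The BS knows its lag, so $w_0\ge12L$ and it is polled. While backlogged, source 0 is thus polled at least once every $D+1$ slots. On $\mathcal E$, each of its packets gets through within $(m+1)(D+1)<\ell$ slots.

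A block of $L$ slots contains at least $m-1$ full periods of source 0. It therefore contains at least $m-1$ successful attempts and, on $\mathcal E$, at least three failed ones. At most $L-m-2=n-1$ slots remain for ordinary sources, which is (C1).

**Step 2: the weights of ordinary sources.** Let $u\in I(t)$ be at least $20L$ slots after its start. Let $v$ be the last poll of ordinary source $i$ before $u$, and put $\tau'=\tau_i(u-D)$. The BS knows $\tau'$, and $u-\tau'<12L$.

By the renewal property, the gaps after $\tau'$ have, given $\mathbb O(u)$, their i.i.d. law conditioned on an event $\mathcal C$ that depends only on the generation times in $(\tau',v]$. On our sample path those times are periodic. So $\mathcal C$ contains the event that the first 12 gaps equal $L$, and $\mathbb P(\mathcal C)\ge1/2$. There are two cases.

*The source is settled, meaning $v<u-D$.* Then $\tau'=\tau_i(u)$ and $v-\tau'<L$. The event $\mathcal C$ says that no packet is generated in $(\tau',v]$, which is certain. Therefore $w_i(u)=F(g_i(u))$, where $F(g)$ is the expected last epoch in $[0,g]$ of the renewal process started at 0. The function $F$ is nondecreasing and vanishes below $L$. For $0\le x<L$,
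$$F(L+x)=(1-\eta)L+\frac{\eta}{2L}\sum_{y=1}^{x}(L+y)\ \ge\ (1-\eta)L+\frac{\eta x}{2}. \tag{7}$$
In particular, $F$ is strictly increasing on $[L-1,2L-1]$.

*The source is unsettled, meaning $v\ge u-D$.* Then $d_i(u)$ is the length of the gap that ends in $(v,u]$, or zero if there is none.

Fix $1\le j'\le j\le12$. The prior probability that gap $j'$ is late and gap $j$ ends in $(v,u]$ is at most $\eta D/(2L)$, as one sees by conditioning on the other gaps. There are 78 such pairs. Outcomes of this kind therefore contribute at most
$$78\cdot\frac{\eta D}{2L}\cdot\frac{3L}{\mathbb P(\mathcal C)}\le234\,\eta D$$
to $w_i(u)$.

The only other outcome with positive lag is that the first $j$ gaps equal $L$, where $\tau'+jL\in(v,u]$. Such a $j$ exists exactly when $i$ is backlogged on our sample path. In that case, the event that the first $j-1$ gaps equal $L$ is already contained in $\mathcal C$. The conditional probability of this outcome thus lies between $(1-\eta)^j\ge1/2$ and $1-\eta$. We conclude that
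$$\begin{aligned}L/2\le w_i(u)&\le(1-\eta)L+234\,\eta D&&\text{if $i$ is backlogged,}\\ w_i(u)&\le234\,\eta D&&\text{otherwise.}\end{aligned} \tag{8}$$

In both cases, backlogged sources have weight at least $L/2$, and the others have weight below 1. When $B>0$, every poll is therefore useful or is a poll of source 0 with positive weight. With (6), this gives (C2).

**Step 3: service in order of arrival.** Suppose that source $i$ overwrites in slot $s+L$. It generated in slot $s$ and was not polled in $[s,s+L)$. Put $c=500(D+1)$.

For $u\in[s+c,s+L)$, source $i$ is settled and $g_i(u)\ge L+u-s$. Hence $w_i(u)\ge F(L+u-s)$. By (7) and (8), this exceeds the weight of every unsettled ordinary source.

Any ordinary source $j$ polled at $u$ is therefore settled and has $g_j(u)\ge L+u-s$. Equivalently, $\tau_j(u)\le s-L$. Such a source was backlogged in slot $s$. The poll raises $\tau_j$ above $s-L$, so $j$ is polled only once in $[s+c,s+L)$. By (6), source 0 takes $O(m)$ of these slots. Thus $B(s)\ge L-c-O(m)$, which is (C3).

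Lemma 4 now gives $B(t)\ge L-o(L)$. Each backlogged source has lag at least $L$, and the assumed events have probability $1-o(1)$ for all large $t$. Hence $\bar d\ge L-o(L)$. ∎

This completes the proof of Theorem 5.

**Remark 9.** The loss is not caused by stale feedback, since the theorem includes $\theta=\omega=0$. The BS then knows every AoI exactly and estimates only the system times. Also, the traffic in $\mathcal N_k$ is almost periodic, which is the case with the best guarantee in [1]. That guarantee is already asymptotically attained there.

## VI. Feedback Can Divide the AoI by Three

For the reverse separation we make two additional assumptions. First, source $i$ may generate its first packet in a known slot $\phi_i$, holding a packet with timestamp 0 until then. Second, ties in weight go to the source with the largest estimated AoI. Proposition 1, equation (2) and Lemma 2 are unaffected.

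Let $\mathcal N_k'$ be the network of Sec. IV with
$$n=L-(D+3)m,\qquad q=1/2,\qquad\kappa=2^{D+8}.$$
Its ordinary sources have period exactly $L$ and fixed spread phases $\phi_i\in\{1,\dots,L\}$, which exist by Lemma 3.

**Theorem 10.** *Fix finite delays $\theta$ and $\omega$. In $\mathcal N_k'$, with oldest-first tie-breaking,*
$$J^{E}\sim J^*\sim\tfrac12L\qquad\text{and}\qquad J^{EnF}\sim J^R\sim\tfrac32L .$$
*Consequently, under the two assumptions above, $\sup J^{EnF}/J^E=\sup J^{EnF}/J^*=3$.*

*Proof.* With or without feedback, the BS knows $g_i$ and $d_i$ exactly for the ordinary sources. Once such a source has delivered a generated packet, $w_i=d_i=L\lfloor g_i/L\rfloor$.

**Without feedback.** The weight $w_0$ halves at each poll and rises by $\kappa L$ at each generation after the first. We claim that $w_0\le2\kappa L$ and that the conclusion of Lemma 2 holds in every slot. This is clear in slot 1.

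Assume the claim before slot $t$. Each period of source 0 then has at most $D+10$ polls with $w_0\ge L$, so Lemma 2 applies at $t$. Source 0 is polled whenever $w_0\ge11L$, so it ends each period with $w_0<11L$. This preserves $w_0\le2\kappa L$ and proves the claim.

Each period after the first starts with $w_0\ge2^{D+8}L$, and hence with at least $D+4$ polls of source 0. A block of $L$ slots contains at least $(m-1)(D+4)>(D+3)m$ such polls, which gives (C1). When $B>0$, the polled weight is at least $L$. The bound of $D+10$ polls per period then gives (C2).

By the tie-breaking rule, a polled ordinary source has the largest $g_i$ among ordinary sources. The counting in Step 3 of Proposition 8 applies with $c=0$ and gives (C3). Lemma 4 yields $B(t)\ge L-o(L)$ for all large $t$, so $\bar d\ge L-o(L)$.

**With feedback.** Draw the channel outcomes of the attempts separately for each period of source 0. Let $G_j$ be the number of attempts needed for a success in period $j$. These variables are i.i.d. and geometric with mean 2. Period $j$ contains at most $G_j+D$ polls of source 0 with positive weight.

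Let $Q(t)$ be the number of packets that ordinary sources have generated after their timestamps $\tau_i(t)$, up to slot $t$. Then $\sum_{i\ge1}d_i(t)\le L\,Q(t)$. Suppose $Q(t)>0$, and let $s<t$ be the last slot with $Q(s)=0$, where $Q(0)=0$.

Every poll in $(s,t)$ either lowers $Q$ or is a poll of source 0 with positive weight. These slots lie in the last $P$ periods of source 0, for some $P\le(t-s)/\ell+2$. By (a),
$$A(s,t)\le(t-s)-(D+3)(t-s)/\ell+\Delta .$$
Summing over those $P$ periods, we get
$$Q(t)\le A(s,t)-(t-s-1)+\sum_j(G_j+D)\le\Delta+2D+7+\sum_j(G_j-3).$$
The last sum is at most the maximum of a random walk with negative drift and finite variance. That maximum has a finite mean, which is an absolute constant. Hence $\mathbb E[Q(t)]=O(\Delta)$ and $\bar d=o(L)$.

Equation (2) and Proposition 1 finish the proof. ∎

## VII. Final Remarks

We determined how much destination feedback can hurt Max-Weight with MMSE estimation. For any fixed finite delays, the worst-case factor is exactly 3, and it is approached on networks where the same policy without feedback is asymptotically optimal. With known staggered starts and oldest-first ties, feedback can also help by the full factor 3.

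These are worst-case statements about large networks operating near capacity, and they are consistent with the eight-source simulations in [1]. The proof of Theorem 5 relies on very small differences between the weights of identical sources. It does not cover approximate estimators or perturbed coefficients $\beta_i$.

It remains open whether Theorem 10 holds with simultaneous starts and arbitrary ties. It would also be useful to find a low-complexity policy that benefits from feedback and provably never loses by receiving it.
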